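# AdaX Revisited: Exact Convergence Rates for Exponential Long Term Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaX is known to reach squared gradient norm $O(\log T/\sqrt T)$ on smooth unconstrained problems, provided that the stochastic gradients are bounded and every coordinate of the first one is bounded away from zero almost surely. We prove this rate for nonsmooth weakly convex objectives with noise of finite variance, and we obtain $O(1/\sqrt T)$ on every compact convex domain. The almost sure lower bound is replaced by a probability $p$ of seeing a non-negligible gradient in each coordinate. We also determine how small $p$ may be. If $\kappa=-\log(1-p)/\log(1+\beta_2)$ differs from $1$, the worst-case unconstrained rate is exactly $(\log T/\sqrt T)^{\min\{1,\kappa\}}$. For convex regret the transition occurs at $\kappa=1/2$. The non-convex analysis extends to all nonincreasing weights on past gradients, including those of diagonal AdaGrad.

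## 1. Introduction

Stochastic gradient descent (SGD) (Robbins & Monro, 1951) converges under mild conditions. On Lipschitz weakly convex objectives, a finite second moment of the stochastic subgradients suffices, even with constraints (Davis & Drusvyatskiy, 2019) or momentum (Mai & Johansson, 2020). AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) give each coordinate its own random step size, which makes them harder to analyze. After Reddi et al. (2018) traced the divergence of Adam to its short memory, Huang et al. (2019) proposed to weight old gradients more heavily than new ones. Li et al. (2020) made these weights exponential in AdaX and derived the non-convex rate $O(\log T/\sqrt T)$.

Later work removed the bounded gradient assumption for AdaGrad and Adam (Wang et al., 2023; Hong & Lin, 2024; Jin et al., 2026; Liu, 2026). Those results concern smooth unconstrained problems and do not cover the weights of AdaX. The closest work on nonsmooth constrained problems is that of Alacaoglu et al. (2021). They proved the rate $O(\log T/\sqrt T)$ for AMSGrad, assuming bounded stochastic subgradients and a positive floor on the second moment, and they left diagonal AdaGrad open.

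This paper strengthens the convergence theory of AdaX and locates its limit. We make three **contributions**.

(1) We prove the non-convex rate of Li et al. (2020) without smoothness, bounded noise, or an almost sure lower bound on the first gradient. Our proof includes the projection step, and the logarithm disappears on bounded domains. To our knowledge, no coordinate-wise adaptive method was known to match SGD on constrained weakly convex problems under finite variance.

(2) We find the exact price of exponential memory. If each coordinate receives a non-negligible gradient with probability $p$, the rate holds for $p>\beta_2/(1+\beta_2)$ and fails for $p<\beta_2/(1+\beta_2)$. Our upper and lower bounds match on both sides, including the power of the logarithm.

(3) We extend the upper bound to all nonincreasing weights. When the probability condition holds at every step, this answers the question of Alacaoglu et al. (2021). We also show that AdaX needs no such condition if its second moment is initialized at a positive value.

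## 2. Background and Notations

**Overview of Long Term Memory Methods.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|x\|_M^2=\langle x,Mx\rangle$. The domain $\mathcal F\subseteq\mathbb R^d$ is closed and convex, and $\Pi_{\mathcal F,M}$ is the projection in $\|\cdot\|_M$. Squares and roots of vectors are taken coordinate-wise.

Fix $x_1\in\mathcal F$, $\alpha>0$, deterministic momentum parameters $0\le\beta_{1t}\le\beta_1<1$, and weights $1=w_1\ge w_2\ge\dots>0$. With $m_0=0$ and $W_t=\sum_{s\le t}w_s$, the iteration is

$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, & \hat v_t&=\frac1{W_t}\sum_{s=1}^t w_sg_s^2,\\
A_t&=\frac{\sqrt t}{\alpha}\operatorname{diag}\big(\sqrt{\hat v_t}\big), & x_{t+1}&=\Pi_{\mathcal F,A_t}\big(x_t-A_t^{-1}m_t\big).
\end{aligned}\tag{1}
$$

Since $t/W_t$ is nondecreasing, so is $A_t$. If $\hat v_{t,i}=0$, then $m_{t,i}=0$. In that case we set $0/0=0$ and allow any measurable minimizer in the projection. A *box* is a product of closed intervals, possibly unbounded, such as $\mathbb R^d$. On a box the projection is always coordinate-wise clipping.

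**AdaX and its Variants.** AdaX sets $v_t=(1+\beta_2)v_{t-1}+\beta_2g_t^2$ with $v_0=0$, and $\hat v_t=v_t/((1+\beta_2)^t-1)$. With step sizes $\alpha/\sqrt t$ this is (1) with

$$w_t=q^{t-1},\qquad q=1/(1+\beta_2).$$

The choice $w_t=1$ gives diagonal AdaGrad with momentum. Weights that decay as a power of $t$ give NosAdam (Huang et al., 2019).

**Convex Convergence Analysis.** For convex losses $f_t$ and $g_t\in\partial f_t(x_t)$, the regret is $R_T=\sum_{t\le T}f_t(x_t)-\min_{x\in\mathcal F}\sum_{t\le T}f_t(x)$. Li et al. (2020, Theorem 4.1) bound it after replacing $\beta_2$ by $\beta_2/t$. Their bound contains $\sqrt T\sum_i\|g_{1:T,i}\|$, which is linear in $T$ for dense gradients.

**Nonconvex Convergence Analysis.** Let $\mathcal H_t$ be the history through step $t$, with conditional expectation $\mathbb E_t$ and probability $\mathbb P_t$. We use three assumptions.

> **B1.** $f:\mathbb R^d\to\mathbb R$ is $L$-weakly convex, meaning that $f+\frac L2\|\cdot\|^2$ is convex. It is $G$-Lipschitz on $\mathcal F$, and $f^*=\inf_{\mathcal F}f>-\infty$.
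>
> **B2.** $\mathbb E_{t-1}g_t\in\partial f(x_t)$ and $\mathbb E_{t-1}\|g_t\|^2\le G^2$.
>
> **B3.** For some $c>0$ and $p\in(0,1]$, let $\tau_i=\min\{t:|g_{t,i}|\ge c\}$. For all $t$ and $i$, we have $\mathbb P_{t-1}(|g_{t,i}|\ge c)\ge p$ on the event $\{\tau_i\ge t\}$.

We write **B3⁺** if the last inequality also holds after $\tau_i$. This is a small-ball condition in the sense of Mendelson (2015). For example, Gaussian noise with variance at least $s^2$ in each coordinate satisfies B3⁺ with $c=s/2$ and $p=0.6$. Define

$$\kappa=\frac{-\log(1-p)}{\log(1+\beta_2)}\in(0,\infty].$$

Following Davis & Drusvyatskiy (2019), we measure stationarity by the gradient of the Moreau envelope,

$$\mathcal G(x)=2L(x-\hat x),\qquad \hat x=\operatorname*{argmin}_{y\in\mathcal F}\big\{f(y)+L\|y-x\|^2\big\}.$$

If $\mathcal F=\mathbb R^d$ and $\nabla f$ is $L$-Lipschitz, then $\mathcal G(x)=\nabla f(\hat x)$, so

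$$\tfrac12\|\mathcal G(x)\|\le\|\nabla f(x)\|\le\tfrac32\|\mathcal G(x)\|.\tag{2}$$

**The Known Rate of AdaX.** Li et al. (2020, Theorem 4.2) obtain $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O(\log T/\sqrt T)$ for smooth $f$ and bounded, conditionally unbiased stochastic gradients. Their proof rests on a result of Chen et al. (2019) for unprojected methods. It also assumes $\min_i|g_{1,i}|\ge c$ almost surely, which is B3 with $p=1$. Gaussian noise and sparse gradients are therefore excluded.

## 3. Problem of AdaX Revisited

We first show that AdaX loses its rate when gradients are too sparse. Consider the oracle

$$g_{t,i}=\frac{\omega_{t,i}}p\big(\partial_if(x_t)+\sigma_i(x_t)\zeta_{t,i}\big),\tag{3}$$

where the $\omega_{t,i}$ are Bernoulli$(p)$, the $\zeta_{t,i}$ are uniform signs, and all are independent. In this section we fix any $\alpha>0$, $\beta_2>0$, $p\in(0,1]$ and constant momentum $\beta_1\in[0,1)$. The constant $C$ depends only on these four numbers.

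**Theorem 3.1.** *For every sufficiently large $T$ there are a function $f:\mathbb R^4\to\mathbb R$ with $4$-Lipschitz gradient, a point $x_1$ with $f(x_1)-\min f\le3$, and an oracle (3) with the following properties. Assumptions B1, B2 and B3⁺ hold with $c=1/2$ and $\|g_t\|\le G=6/p$, and AdaX satisfies*

$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\ge\frac1C\Big(\frac{\log T}{\sqrt T}\Big)^{\min\{1,\kappa\}}.$$

**Theorem 3.2.** *Let $\kappa<1/2$, $\mathcal F=[-1,1]$ and $f_t(x)=\frac{\omega_t}p(x^2/2+2\zeta_tx)$. Then AdaX has $\mathbb ER_T\ge T^{1-\kappa}/C$ for all sufficiently large $T$.*

Proofs appear in the Appendix. To see the mechanism, suppose that a coordinate receives its first gradient at time $k$, and put $K=(1+\beta_2)^k$. This has probability of order $K^{-\kappa}$, and it inflates all later steps in that coordinate by about $\sqrt K$. On the convex problem, the coordinate keeps making jumps of constant size until time $T$ if $K\gtrsim T$.

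On a non-convex problem a much smaller $K$ suffices. Noise of position-dependent variance can carry a particle up a corrugated slope, an effect found by Büttiker (1987) and Landauer (1988). In our construction the inflated coordinate gains about $K\log T$ in objective value this way. Once $K\log T\gtrsim\sqrt T$, that gain keeps another coordinate on a slope of constant size until time $T$.

## 4. Our Approach

Our potential is a Moreau envelope in the metric of the algorithm, as in Alacaoglu et al. (2021). We use it differently in two ways. First, we rescale the metric at each step so that its smallest eigenvalue is one. Changes of metric then cost only a log-determinant, and no deterministic floor is needed. Second, we use Lipschitz continuity to make the error of a long step linear in its length. The accumulated error then has a second moment, so it can be separated from the random step sizes under B2 alone.

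For an event $E$ and a scalar random variable $X$, write $[X]_E=(\mathbb E\,\mathbf 1_EX^2)^{1/2}$.

**Lemma 4.1.** *Assume B1 and B2. In (1), let $A_t$ be any adapted nondecreasing sequence of nonnegative diagonal matrices. Let $1\le n<N$, let $A_n\succ0$ on $E\in\mathcal H_n$, and put $\lambda_t=\|A_t^{-1}\|$. Then*

$$
\mathbb E\,\mathbf 1_E\sum_{t=n+1}^N\|\mathcal G(x_t)\|^2\le C\big[\|A_N\|\big]_E\Big[1+f(x_{n+1})-f^*+\lambda_n\|m_n\|+\log\frac{\det A_N}{\det A_n}+\sum_{t=n}^{N-1}\lambda_t^2\Big]_E,
$$

*where $C$ depends only on $L$, $G$ and $\beta_1$.*

We will apply the lemma separately for each value of $\max_i\tau_i$. The same case distinction gives a regret bound for the constant $\beta_1$ and $\beta_2$ used in practice.

**Theorem 4.1.** *Let $\mathcal F$ be bounded and $\beta_{1t}=\beta_1$. Suppose that the convex losses $f_t$, which may be random and depend on the past, satisfy $\mathbb E_{t-1}\|g_t\|^2\le G^2$ and B3. Then AdaX satisfies*

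$$\mathbb ER_T\le C\begin{cases}\sqrt T,&\kappa>1/2,\\ \sqrt T\log(eT),&\kappa=1/2,\\ T^{1-\kappa},&\kappa<1/2,\end{cases}$$

*where $C$ depends only on $\alpha,\beta_1,\beta_2,c,p,d,G$ and the diameter of $\mathcal F$.*

For non-convex objectives we consider two cases.

* **(i)** $\mathcal F$ is a box. We put $\Delta=f(x_1)-f^*$ and $\varepsilon_T=\log(eT)/\sqrt T$.
* **(ii)** $f$ is bounded on $\mathcal F$, as it is whenever $\mathcal F$ is bounded. We put $\Delta=\sup_{\mathcal F}f-f^*$ and $\varepsilon_T=1/\sqrt T$.

The next theorem is our main result.

**Theorem 4.2.** *Under B1–B3, in either case and for all $T\ge1$, AdaX satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(x_t)\|^2\le C\begin{cases}\varepsilon_T,&\kappa>1,\\ \varepsilon_T\log(eT),&\kappa=1,\\ \varepsilon_T^{\kappa},&\kappa<1,\end{cases}$$

*where $C$ depends only on $\alpha,\beta_1,\beta_2,c,p,d,G,L,\Delta$.*

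By (2), the rate of Li et al. (2020) is the special case with $p=1$, smooth $f$, bounded noise and $\mathcal F=\mathbb R^d$. The condition $\kappa>1$ means $p>\beta_2/(1+\beta_2)$, so the default $\beta_2=10^{-4}$ allows every $p\ge10^{-4}$. Theorem 3.1 shows that case (i) is optimal for every $\kappa\ne1$, even for smooth objectives, bounded gradients and the best time index.

Under B3⁺ we can treat all weights at once.

**Theorem 4.3.** *Under B1, B2 and B3⁺, in either case, iteration (1) satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(x_t)\|^2\le C\varepsilon_T\sum_{k\ge1}\frac{k(1-p)^{k-1}}{w_k},$$

*where $C$ depends only on $\alpha,\beta_1,c,p,d,G,L,\Delta$, and not on the weights.*

The series equals $p^{-2}$ for diagonal AdaGrad, and it is finite for polynomially decaying weights. For AdaX it converges exactly when $\kappa>1$. It is at most $4/p^2$ when $\beta_2\le p/2$, so the bound does not deteriorate for small $\beta_2$.

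Finally, Lemma 4.1 gives a remedy for the problem of Section 3.

**Corollary 4.1.** *Initialize every coordinate of the second moment of AdaX at $v_0>0$. Under B1 and B2 alone, $\frac1T\sum_{t\le T}\mathbb E\|\mathcal G(x_t)\|^2=O(\log T/\sqrt T)$ on every closed convex domain. In case (ii) the rate is $O(1/\sqrt T)$.*

The offset $\epsilon$ in the implementation of Li et al. (2020) does not supply such a floor, because it is divided by an exponentially growing bias correction.

## 5. Conclusion

We showed that AdaX matches the rate of SGD on nonsmooth constrained problems with finite variance, provided that $p>\beta_2/(1+\beta_2)$. Below that threshold we determined its exact worst-case unconstrained rate. A logarithmic gap remains at $\kappa=1$, and we have no matching lower bound for case (ii) when $\kappa<1$. Our lower bounds use noise whose variance depends on the iterate, and we have not optimized the constants.

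## A. Appendix

The constant $C$ may change from line to line. We write $X\asymp Y$ for $Y/C\le X\le CY$, and $\beta'=\beta_1/(1-\beta_1)$.

### A.1. Proofs of Theorem 3.1, Theorem 3.2

We begin with one coordinate of the oracle (3). Suppose that

$$\sigma_i-|\partial_if|\ge1/2,\qquad \sigma_i+|\partial_if|\le3.\tag{4}$$

With $c=1/2$, the time $\tau_i$ is then the first $t$ with $\omega_{t,i}=1$. Condition on $\tau_i=k$, and possibly on the values of other $\tau_j$. For $t>k$, the pair $(\omega_{t,i},\zeta_{t,i})$ keeps its law and remains independent of the past. We drop the index $i$ and put

$$K=(1+\beta_2)^k,\qquad \eta_t=\alpha/\sqrt{t\hat v_t},\qquad z_t=x_t-\beta'\eta_{t-1}m_{t-1}\quad(t>k).$$

The sequence $z_t$ is the usual auxiliary iterate for momentum (see Chen et al., 2019).

**Lemma A.1.** *Under this conditioning the following hold, with constants depending only on $\alpha,\beta_1,\beta_2,p$.*

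*(a) $\eta_t\asymp\sqrt{K/t}$ for $t\ge k$, and $0\le1-\eta_t/\eta_{t-1}\le C(1/t+q^{t-k})$ for $t>k$.*

*(b) Suppose there is no projection and $|\partial_if|\le\Gamma$. For $t>k$ we have $|x_t-z_t|\le C\eta_{t-1}$ and*

$$z_{t+1}-z_t=-\eta_{t-1}g_t+O(\eta_{t-1}-\eta_t),\tag{5}$$

$$\mathbb E|x_t-x_1|+\mathbb E|z_t-x_1|\le C\sqrt K\big(\Gamma\sqrt t+\sqrt{\log(et)}\big).\tag{6}$$

*(c) There is $C_1$ such that $\mathbb P(|x_{t+1}|\ge1)\ge p/2$ whenever $k+C_1\le t\le K/C_1$. This also holds with projection onto $[-1,1]$.*

*Proof.* (a) We have $W_t\asymp1$. By (4), $\sum_{s\le t}w_sg_s^2\asymp q^k$ for $t\ge k$, and the last summand is at most $Cq^t$. Both claims follow, since $\eta_t$ is nonincreasing.

(b) The gradients and momenta are bounded by $3/p$, and direct substitution gives

$$z_{t+1}-z_t=-\eta_{t-1}g_t+(\eta_{t-1}-\eta_t)(g_t+\beta'm_{t-1}).$$

Now sum over time. The first step and the remainders contribute $O(\eta_k)=O(\sqrt K)$. The conditional means contribute $O(\Gamma\sqrt{Kt})$, and the martingale part has second moment $O(K\log(et))$.

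(c) Given the past, the two outcomes with $\omega_t=1$ each have probability $p/2$, and their gradients differ by at least $1$. By (a), the two resulting points, before projection, differ by at least

$$\eta_{t-1}\big(1-\beta_1-C(1/t+q^{t-k})\big).$$

For large $C_1$ this is at least $2$ in the stated range. One of the two points therefore has absolute value at least $1$, and projection onto $[-1,1]$ preserves this. ∎

**Proof of Theorem 3.2.** The gradients have the form (3) and satisfy (4). Let $k$ be the least integer with $K\ge C_1T$. Then $\mathbb P(\tau_1=k)\ge pK^{-\kappa}\ge T^{-\kappa}/C$. By Lemma A.1(c), $\mathbb Ex_t^2\ge T^{-\kappa}/C$ for all but $O(\log T)$ indices $t\le T$. Comparison with the point $0$ gives $\mathbb ER_T\ge\frac12\sum_t\mathbb Ex_t^2$. ∎

**Proof of Theorem 3.1.**

**(Construction).** Put $\varepsilon=\log T/\sqrt T$ and $\gamma^2=\varepsilon^{\min\{1,\kappa\}}$. If $\kappa\ge1$, let $k=1$. Otherwise let $k$ be the largest integer with $(1+\beta_2)^k\varepsilon\le1$. With $K=(1+\beta_2)^k$, in both cases

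$$K\varepsilon\le1,\qquad p(1-p)^{k-1}K\varepsilon\ge\gamma^2/C.\tag{7}$$

We will choose constants $D,\delta,B,B',\delta'$ in this order, independently of $T$. Here $D,B,B'$ are large and $\delta,\delta'$ are small. Set

$$J=\delta K,\qquad n=\lceil BK\rceil,\qquad s_t=\sqrt{Kt},\qquad F^2=\delta'K\varepsilon,\qquad \vartheta(u)=\frac{u^2}{2J}.$$

Choose $a>0$ such that $\vartheta_*=\vartheta(a)$ is a multiple of $4\pi$ in $[Ds_n,2Ds_n]$. Let $\ell(u)=J/\max\{u,a/2\}$, and define $U$ and $Z$ by $U(a)=Z(a)=0$ and

$$U'(u)=\ell(u)/8,\qquad Z'(u)=-\ell(u)\sin\vartheta(u)\,\mathbf 1\{u\ge a/2\}.$$

Let $\chi$ and $H$ satisfy $\chi(-1)=H(0)=0$, where $\chi'(u)$ is $u+1$ clipped to $[0,1]$ and $H'(u)$ is $u$ clipped to $[-1,1]$. Our instance is

$$f(u_1,u_2,u_3,u_4)=\chi(1-\gamma u_1)+H(u_2)+Z(u_3)+\chi\big(U(u_3)-Fu_4\big),$$

with $x_1=(0,0,a,0)$, $\sigma_1=\sigma_2=\sigma_4=2$ and $\sigma_3(u)=(2+\sin\vartheta(u_3))^{-1/2}$.

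We check the assumptions. The maximum $\bar\ell=2J/a$ of $\ell$ satisfies $\bar\ell^2=2J/\vartheta_*\le2/\sqrt B$. Since $|\partial_3f|\le\frac98\bar\ell$ and the other partial derivatives are at most $1$ in absolute value, (4) holds for large $B$. The function $Z'$ is continuous because $\vartheta(a/2)\in\pi\mathbb Z$. Almost everywhere $|Z''|\le2$ and $|U''|\le1/(4\vartheta_*)$, so $\nabla f$ is $4$-Lipschitz.

On $[a/2,\infty)$ we have $dZ=-\frac J{2\vartheta}\sin\vartheta\,d\vartheta$. Successive half-periods contribute amounts of alternating sign and decreasing size. Hence $Z$ attains its minimum and has oscillation at most $2\bar\ell^2$. It follows that $f$ attains its minimum and $f(x_1)-\min f\le3$.

**(The third coordinate climbs).** Condition on $\{\tau_3=k,\tau_4=1\}$. In this step $x_t,z_t,g_t,\eta_t$ refer to the third coordinate. For large $B$ we have $n>2k$. Since $\bar\ell/a=1/\vartheta_*$ and $a^2=2J\vartheta_*$, inequality (6) gives

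$$\frac{\mathbb E|z_n-a|}a\le\frac CD+C\sqrt{\frac{\log(en)}{\delta\sqrt n}}.$$

Fix $D$ so that the first term is at most $1/200$. From now on constants may depend on $D$. For $B$ large in terms of $\delta$, Markov's inequality gives $|z_n-a|\le a/10$ with probability at least $0.9$.

Write $\vartheta_t=\vartheta(z_t)$, $\ell_t=\ell(z_t)$, $S_t=\sum_{s=n}^{t-1}\eta_{s-1}$ and $Q_t=\vartheta_*+S_t$. Note that $Q_t\asymp s_t$. Stop the process at the first $t\ge n$ that violates

$$z_t>0,\qquad \vartheta_*/2+S_t/32\le\vartheta_t\le2Q_t.\tag{8}$$

Consider a time $t\ge n$ before stopping, and abbreviate $\eta=\eta_{t-1}$. Then

$$\eta\le C/\sqrt B,\qquad \ell_t^2=\frac J{2\vartheta_t}\asymp\delta\eta,\qquad \frac1{\vartheta_t}\le C\eta,\qquad 1-\frac{\eta_t}{\eta}\le\frac Ct\le C\eta^2.\tag{9}$$

In the rest of this step, $o(\cdot)$ refers to $B\to\infty$ with $\delta$ fixed, uniformly in $t$ and $T$. By (5) and (9), the increment $X_t=\vartheta_{t+1}-\vartheta_t$ satisfies

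$$X_t=\frac{z_{t+1}-z_t}{\ell_t}+\frac{(z_{t+1}-z_t)^2}{2J}=-\frac{\eta g_t}{\ell_t}+o(\eta),\qquad |X_t|\le C\sqrt{\eta/\delta}.$$

Likewise, $|x_t-z_t|\le C\eta$ gives $\vartheta(x_t)=\vartheta_t+o(1)$ and $\ell(x_t)=(1+o(1))\ell_t$. Let $\chi_t\in[0,1]$ be the current value of $\chi'$ in the last term of $f$. From (3),

$$\mathbb E_{t-1}X_t=\eta\Big(\sin\vartheta_t-\frac{\chi_t}8\Big)+o(\eta),\qquad \mathbb E_{t-1}X_t^2=\frac{\eta^2}{p\,\ell_t^2(2+\sin\vartheta_t)}+o(\eta).$$

We cancel the oscillating drift with a perturbed test function (Kushner, 1984). The function $h(\vartheta)=\frac74\sin\vartheta-\frac18\cos2\vartheta$ satisfies $h''=(\frac14-\sin\vartheta)(2+\sin\vartheta)$. Define

$$\Psi_t=\vartheta_t+\mu_th(\vartheta_t),\qquad \mu_t=\frac{pJ}{\vartheta_t\eta_{t-1}}=\frac{2p\,\ell_t^2}{\eta}\le C\delta.$$

By (9), $|\mu_{t+1}-\mu_t|\le C(|X_t|/\vartheta_t+\eta^2)=o(\eta)$. Also $|X_t|^3=o(\eta)$. Taylor's formula therefore gives

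$$
\begin{aligned}
\mathbb E_{t-1}(\Psi_{t+1}-\Psi_t)&=\big(1+\mu_th'(\vartheta_t)\big)\mathbb E_{t-1}X_t+\tfrac12\mu_th''(\vartheta_t)\,\mathbb E_{t-1}X_t^2+o(\eta)\\
&=\eta\Big(\frac14-\frac{\chi_t}8+O(\delta)+o(1)\Big).
\end{aligned}
$$

Choose $\delta$ small and then $B$ large. This drift then lies in $[\eta/16,\eta]$, and $|\mu_th(\vartheta_t)|\le1/2$ up to and including the stopping time, on the event $|z_n-a|\le a/10$.

Let $Y_t$ be the martingale part of the stopped process $\Psi_t-\Psi_n$. Its increments are at most $C\sqrt{\eta/\delta}$ in absolute value, so $\mathbb EY_t^2\le Cs_t/\delta$. Doob's inequality on each range $[2^jn,2^{j+1}n]$ yields, for large $B$,

$$\mathbb P\big(|Y_t|>Q_t/64\text{ for some }t\ge n\big)\le\sum_{j\ge0}\frac C{\delta s_{2^jn}}\le\frac C{\delta\sqrt n}\le0.1.$$

Thus, with probability at least $0.8$, we have up to and including the stopping time

$$0.81\vartheta_*+S_t/16-Q_t/64-1\le\vartheta_t\le1.21\vartheta_*+S_t+Q_t/64+1.$$

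These bounds lie strictly inside those of (8). Moreover, a step of size $O(\eta)$ cannot change the sign of $z_t\ge a/\sqrt2$. On this event the process is therefore never stopped, and $\vartheta(x_t)\ge s_t/C$ for all $t\ge n$.

Since $U(u)=\frac J{16}\log(\vartheta(u)/\vartheta_*)$ for $u\ge a/2$, we can fix $B'$ with $B'K\ge n$ such that, on the same event,

$$U(x_{t,3})\ge\frac{\delta K}{32}\Big(1+\log\frac t{B'K}\Big)\qquad\text{for all }t\ge B'K.\tag{10}$$

**(Times $B'K\le t\le T$).** Keep the same conditioning and fix $t$. Apply (6) to the fourth coordinate, whose first gradient arrives at time $1$. With probability at least $0.9$,

$$F|x_{t,4}|\le C\delta'K\sqrt{t/T}\log T+C\sqrt K\,T^{-1/4}\log T.$$

As $T\to\infty$, the second term is $o(K)$, and so is the first for $t\le T^{3/4}$. For $t>T^{3/4}$ and large $T$ we have $\log(t/(B'K))\ge\frac15\log T$, because $K\le\sqrt T$. Hence, for small $\delta'$ and large $T$, this bound is below the right side of (10).

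It follows that $|\partial_4f(x_t)|=F$ with conditional probability at least $0.7$. The conditioning event has probability $p^2(1-p)^{k-1}$, so (7) gives $\mathbb E\|\nabla f(x_t)\|^2\ge\gamma^2/C$.

**(Times $\log^2T<t<B'K$).** For large $T$ this range is empty unless $\kappa<1$. In that case fix an integer $j$ with $(1+\beta_2)^j\ge C_1B'$. By (7), the event $\{\tau_2=k+j\}$ has probability at least $\gamma^2/C$. Since $k=O(\log T)$, Lemma A.1(c) shows that $|\partial_2f(x_t)|=1$ with conditional probability at least $p/2$.

**(Times $t\le\log^2T$).** Condition on $\tau_1=1$. By (6), $\mathbb E\,\gamma|x_{t,1}|\le1/2$ for large $T$. Hence $|\partial_1f(x_t)|=\gamma$ with conditional probability at least $1/2$.

In all three ranges $\mathbb E\|\nabla f(x_t)\|^2\ge\gamma^2/C$. ∎

### A.2. Auxiliary Lemmas for Convergence Analysis

For $x\in\mathcal F$ and a diagonal matrix $M\succeq I$, define

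$$\varphi_M(x)=\min_{y\in\mathcal F}\big\{f(y)-f^*+L\|y-x\|_M^2\big\}\ge0.$$

The objective is strongly convex. We write its minimizer as $x-u_M(x)$, so that $\mathcal G=2Lu_I$.

**Lemma A.2.** *Assume B1. Let $x,x'\in\mathcal F$, let $M,M'\succeq I$ be diagonal, and put $u=u_M(x)$.*

*(a) $\|u\|_M\le G/L$ and $0\le f(x)-f^*-\varphi_M(x)\le G^2/L$. In particular $\|\mathcal G(x)\|\le2G$.*

*(b) $\|u_{M'}(x')-u\|\le2\|(M'-M)u\|_{M'^{-1}}+3\|x'-x\|_{M'}$.*

*(c) Every $s\in\partial f(x)$ satisfies $\langle s,u\rangle\ge\|\mathcal G(x)\|^2/(72L\|M\|)$.*

*(d) If $M/r\preceq M'\preceq rM$, then $\|u_{M'}(x)-u\|$ and $\varphi_{M'}(x)-\varphi_M(x)$ are both at most $C\min\{1,r-1\}$, where $C$ depends only on $G$ and $L$.*

*Proof.* Let $y=x-u$.

(a) Comparing $y$ with the candidate $x$ gives $L\|u\|_M^2\le f(x)-f(y)\le G\|u\|_M$. All claims follow.

(b) Put $u'=u_{M'}(x')$, $y'=x'-u'$ and $e=y'-y$. By optimality, $2LMu+Ly$ is a subgradient at $y$ of the convex function $f+\frac L2\|\cdot\|^2$ restricted to $\mathcal F$, and similarly at $y'$. Monotonicity gives

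$$2\langle M'u'-Mu,e\rangle\ge-\|e\|^2\ge-\|e\|_{M'}^2.$$

Substituting $u'=u+x'-x-e$, we obtain

$$\|e\|_{M'}^2\le2\langle(M'-M)u+M'(x'-x),e\rangle.$$

Now apply the Cauchy–Schwarz inequality and $u'-u=x'-x-e$.

(c) Weak convexity gives $\langle s,u\rangle\ge f(x)-f(y)-\frac L2\|u\|^2\ge\frac L2\|u\|_M^2$. Part (b) with $M'=I$ and $x'=x$ gives $\|u_I(x)\|\le3\|Mu\|$. Hence $\|\mathcal G(x)\|^2\le36L^2\|M\|\|u\|_M^2$.

(d) For $r\ge2$ use (a). For $r<2$ we have $\|(M'-M)u\|_{M'^{-1}}\le\sqrt2(r-1)\|u\|_M$, and (b) gives the first bound. Using $y$ as a candidate in $\varphi_{M'}(x)$ gives $\varphi_{M'}(x)-\varphi_M(x)\le(r-1)L\|u\|_M^2$. ∎

For the rest of the paper, put $E_k=\{\max_i\tau_i=k\}\in\mathcal H_k$ and $p_k=(1-p)^{k-1}$, with $p_1=1$.

**Lemma A.3.** *Assume B3 and $\mathbb E_{t-1}\|g_t\|^2\le G^2$. The events $E_k$ partition the sample space up to a null set, and for all $t$ and $k$,*

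$$\mathbb E\,\mathbf 1_{E_k}\big(1+\|g_t\|^2+\|m_t\|^2+\|\hat v_t\|_\infty\big)\le Cp_k,$$

*where $C$ depends only on $d,G,p$.*

*Proof.* If $p=1$, then $E_1$ has probability one and $\mathbb E\|g_t\|^2\le G^2$. Let $p<1$. Successive conditioning gives $\mathbb P(\tau_i\ge k)\le p_k$, so each $\tau_i$ is finite almost surely. In the same computation with the additional factor $\|g_t\|^2$, use the second moment bound at step $t$ and B3 at all other steps before $k$. This gives

$$\mathbb E\,\mathbf 1\{\tau_i\ge k\}\|g_t\|^2\le G^2p_k/(1-p).$$

Take a union bound over $i$. Finally, for every $p$, both $\|m_t\|^2$ and $\|\hat v_t\|_\infty$ are bounded by combinations of the $\|g_s\|^2$ with deterministic nonnegative coefficients of sum at most one. ∎

For AdaX we have $W_t\le1/(1-q)$. Therefore

$$\min_i\hat v_{t,i}\ge\beta_2c^2q^k\qquad\text{on }E_k,\text{ for all }t\ge k.\tag{11}$$

### A.3. Proof of Lemma 4.1

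We work on $E$, at times $t\ge n$, and may assume that the right side of the lemma is finite. Put $M_t=\lambda_tA_t\succeq I$. Then $x_{t+1}=\Pi_{\mathcal F,M_t}(x_t-\lambda_tM_t^{-1}m_t)$. Since the projection is nonexpansive,

$$\|x_{t+1}-x_t\|\le\|x_{t+1}-x_t\|_{M_t}\le\lambda_t\|m_t\|.\tag{12}$$

For $t>n$ let $r_t=\|A_tA_{t-1}^{-1}\|\ge1$ and $\delta_t=\min\{1,r_t-1\}\le2\log r_t$. Then

$$\frac{\lambda_{t-1}}{r_t}\le\lambda_t\le\lambda_{t-1},\qquad \frac{M_{t-1}}{r_t}\preceq M_t\preceq r_tM_{t-1},\qquad \sum_{t=n+1}^N\delta_t\le2\log\frac{\det A_N}{\det A_n}.\tag{13}$$

Define $\varphi_t=\varphi_{M_t}(x_{t+1})$, $a_t=\lambda_tu_{M_t}(x_t)$ and $b_t=\lambda_tu_{M_t}(x_{t+1})$. All three are $\mathcal H_t$-measurable. Lemma A.2, (12) and (13) give

$$\|b_t\|\le C\lambda_t,\qquad \|a_t-b_{t-1}\|\le C\lambda_{t-1}\delta_t,\qquad \|a_t-b_t\|\le C\lambda_t^2\|m_t\|.\tag{14}$$

**(Momentum).** We adapt the decomposition of Alacaoglu et al. (2020) to arbitrary schedules. Let $B_t=\sum_{j\ge t}\prod_{s=t+1}^j\beta_{1s}$ and $\theta_t=(1-\beta_{1t})B_t$. Then $1\le B_t\le1/(1-\beta_1)$, $\theta_t\ge1-\beta_1$ and $B_{t-1}=1+\beta_{1t}B_t$. Hence

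$$B_tm_t=\theta_tg_t+(B_{t-1}-1)m_{t-1}.\tag{15}$$

**(One step).** Let $\psi(s)=s^2/(1+s)$ for $s\ge0$. This function is convex and increasing, and $s-1\le\psi(s)\le\min\{s,s^2\}$. Put $\rho_n=\lambda_n\|m_n\|$ and $\rho_t=\lambda_{t-1}\|m_t\|$ for $t>n$. We claim that, for $t>n$,

$$\varphi_t-\varphi_{t-1}\le-2L\big\langle m_t,\;B_tb_{t-1}-(B_t-1)b_t\big\rangle+C\big(\delta_t+\psi(\rho_t)\big).\tag{16}$$

Suppose first that $\rho_t\le1$. Use $x_t-u_{M_t}(x_t)$ as a candidate in $\varphi_t$. Nonexpansiveness and Lemma A.2(d) give

$$\varphi_t\le\varphi_{M_t}(x_t)-2L\langle m_t,a_t\rangle+L\rho_t^2\le\varphi_{t-1}-2L\langle m_t,a_t\rangle+C(\delta_t+\rho_t^2).$$

By (14), replacing $a_t$ by $B_tb_{t-1}-(B_t-1)b_t$ costs at most $C(\rho_t\delta_t+\rho_t^2)$. Since $\rho_t^2\le2\psi(\rho_t)$, this proves (16).

Suppose next that $\rho_t>1$. Lemma A.2(a) and (12) give $\varphi_t-\varphi_{t-1}\le G\rho_t+G^2/L$. The inner product in (16) has absolute value at most $C\rho_t$. Since $1<\rho_t\le2\psi(\rho_t)$, (16) holds again.

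**(Summation).** Let $\Phi_t=\varphi_t-2L(B_t-1)\langle m_t,b_t\rangle$. By (15) and (16),

$$2L\theta_t\langle g_t,b_{t-1}\rangle\le\Phi_{t-1}-\Phi_t+C\big(\delta_t+\psi(\rho_t)\big).\tag{17}$$

The end terms satisfy $\Phi_n\le f(x_{n+1})-f^*+C\rho_n$ and $-\Phi_N\le C\rho_N\le C(1+\psi(\rho_N))$.

Put $\psi_t=\psi(\lambda_{t-1}\|g_t\|)$. Convexity and the monotonicity of $\lambda_t$ give $\psi(\rho_t)\le\beta_1\psi(\rho_{t-1})+\psi_t$, so

$$\sum_{t=n+1}^N\psi(\rho_t)\le C\Big(\rho_n+\sum_{t=n+1}^N\psi_t\Big).$$

By B2, both $\mathbb E_{t-1}\psi_t$ and $\mathbb E_{t-1}\psi_t^2$ are at most $G^2\lambda_{t-1}^2$. By Lemma A.2(c),

$$\langle\mathbb E_{t-1}g_t,b_{t-1}\rangle\ge\frac{\|\mathcal G(x_t)\|^2}{72L\|A_{t-1}\|}\ge\frac{\|\mathcal G(x_t)\|^2}{72L\|A_N\|}.$$

Let $\Xi$ denote the random variable in the second bracket of the lemma. Summing (17) and using (13), we obtain the pathwise bound

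$$\sum_{t=n+1}^N\|\mathcal G(x_t)\|^2\le C\|A_N\|\big(\Xi+|Y|+|Y'|\big),$$

where

$$Y=\sum_{t=n+1}^N\theta_t\langle g_t-\mathbb E_{t-1}g_t,b_{t-1}\rangle,\qquad Y'=\sum_{t=n+1}^N(\psi_t-\mathbb E_{t-1}\psi_t).$$

Because $E\in\mathcal H_n$, orthogonality of martingale increments gives

$$[Y]_E^2+[Y']_E^2\le C\,\mathbb E\,\mathbf 1_E\sum_{t=n}^{N-1}\lambda_t^2\le C[\Xi]_E^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.4. Proof of Regret Bound

**Proof of Theorem 4.1.** The pathwise part follows Alacaoglu et al. (2020). Work on $E_k$ with $k<T$, and fix $x\in\mathcal F$. For $t\ge k$, nonexpansiveness gives

$$2\langle m_t,x_t-x\rangle\le\|x_t-x\|_{A_t}^2-\|x_{t+1}-x\|_{A_t}^2+\lambda_t\|m_t\|^2.$$

Since $A_t$ is nondecreasing and $\mathcal F$ is bounded, the differences sum to at most $C\|A_T\|$. Next, $g_t=m_t+\beta'(m_t-m_{t-1})$, and

$$\sum_{t=k+1}^T\langle m_t-m_{t-1},x_t-x\rangle=\langle m_T,x_T-x\rangle-\langle m_k,x_k-x\rangle+\sum_{t=k}^{T-1}\langle m_t,x_t-x_{t+1}\rangle.$$

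Convexity and (12) therefore yield

$$R_T\le C\Big(\sum_{t\le k}\|g_t\|+\|m_T\|+\|A_T\|+\sum_{t=k}^T\lambda_t\|m_t\|^2\Big).$$

By (11), $\lambda_t\le Cq^{-k/2}/\sqrt t$. We also always have $R_T\le C\sum_{t\le T}\|g_t\|$, which covers $k\ge T$ because $k\le Cq^{-k/2}$. Lemma A.3 now gives

$$\mathbb ER_T\le C\sum_{k\ge1}p_k\min\big\{T,\;q^{-k/2}\sqrt T\big\}.$$

If $p=1$, only $k=1$ contributes. Otherwise $p_k=q^{\kappa(k-1)}$. Splitting the sum where $q^{-k}=T$ leaves two geometric series, which give the three stated rates. ∎

### A.5. Proof of Non-Convex Convergence Rate

On $E_k$ define $\xi=\sup_{t\ge k}\max_i1/\hat v_{t,i}$. We first show, for arbitrary weights and with $C$ independent of them, that

$$\mathbb E\,\mathbf 1_{E_k}\frac1T\sum_{t=1}^T\|\mathcal G(x_t)\|^2\le C\varepsilon_T\Big(\frac{kp_k}{\sqrt{w_k}}+\sqrt{p_k}\,[\xi]_{E_k}\Big).\tag{18}$$

The terms with $t\le k$ contribute at most $Ckp_k/T$, since $\|\mathcal G\|\le2G$. For $k\le n<N$, we have on $E_k$

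$$\lambda_n\le\lambda_k\le\frac\alpha{c\sqrt{w_k}},\qquad \sum_{t=n}^{N-1}\lambda_t^2\le\alpha^2\xi\Big(1+\log\frac Nn\Big),$$

$$\log\frac{\det A_N}{\det A_n}\le\frac d2\log\Big(\frac Nn\,\xi\,\|\hat v_N\|_\infty\Big)\le d\Big(\log\frac Nn+\xi+\|\hat v_N\|_\infty^{1/2}\Big).$$

Lemma A.3 gives $[\|A_N\|]_{E_k}\le C\sqrt{Np_k}$. Lemmas 4.1 and A.3 then imply

$$\mathbb E\,\mathbf 1_{E_k}\sum_{t=n+1}^N\|\mathcal G(x_t)\|^2\le C\sqrt{Np_k}\Big(1+\log\frac Nn\Big)\Big(\sqrt{\frac{p_k}{w_k}}+[\xi]_{E_k}+[f(x_{n+1})-f^*]_{E_k}\Big).\tag{19}$$

In case (i), use $|m_{t,i}|\le\max_{s\le t}|g_{s,i}|\le\sqrt{W_t\hat v_{t,i}/w_t}$ and $W_t\le t$. Clipping cannot lengthen a step, so $|x_{t+1,i}-x_{t,i}|\le\alpha/\sqrt{w_t}$ for every $t$. Hence

$$f(x_{k+1})-f^*\le\Delta+G\alpha k\sqrt{d/w_k}.$$

Taking $n=k$ and $N=T$ in (19) proves (18).

In case (ii), $f(x_{n+1})-f^*\le\Delta$ for every $n$. Apply (19) with $n=2^jk<T$ and $N=\min\{2n,T\}$ for $j=0,1,\dots$. Each logarithm is at most $\log2$, and the factors $\sqrt N$ sum to at most $C\sqrt T$. This proves (18) again.

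**Proof of Theorem 4.2.** By (11), $\xi\le Cq^{-k}$ on $E_k$. Also $k/\sqrt{w_k}\le Cq^{-k}$. Combining (18) with $\|\mathcal G\|\le2G$ gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(x_t)\|^2\le C\sum_{k\ge1}p_k\min\{1,q^{-k}\varepsilon_T\}.$$

If $p=1$, only $k=1$ contributes. Otherwise $p_k=q^{\kappa(k-1)}$. The terms with $q^k<\varepsilon_T$ sum to at most $C\varepsilon_T^\kappa$. The remaining $O(\log(eT))$ terms are each at most $C\varepsilon_Tq^{(\kappa-1)k}$. Summing them gives the three stated rates. ∎

**Proof of Theorem 4.3.** Let $N_{s,i}$ count the times $t\le s$ with $|g_{t,i}|\ge c$. By B3⁺, $\mathbb E\,2^{-N_{s,i}}\le e^{-ps/2}$, so $\mathbb P(N_{s,i}<ps/2)\le e^{-ps/8}$.

Let $\nu$ be the least positive integer such that $N_{s,i}\ge ps/2$ for all $s\ge\nu$ and all $i$. A union bound gives $\mathbb P(\nu>j)\le Ce^{-pj/8}$. For $p<1$, choose $C'$ with $e^{-pC'/16}\le1-p$. Then

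$$[\nu]_{E_k}^2\le(C'k)^2\,\mathbb P(E_k)+\mathbb E\,\nu^2\mathbf 1\{\nu>C'k\}\le Ck^2p_k.$$

For $p=1$ the same bound holds because $\nu=1$.

On $E_k$ we have $N_{s,i}\ge1$ for $s\ge k$. Hence $N_{s,i}\ge ps/(2\nu)$ for all $s\ge k$. For $t\ge k$, summation by parts gives

$$
\frac{W_t\hat v_{t,i}}{c^2}\ge w_tN_{t,i}+\sum_{s=k}^{t-1}(w_s-w_{s+1})N_{s,i}\ge\frac p{2\nu}\Big(kw_k+\sum_{s=k+1}^tw_s\Big)\ge\frac{p\,w_kW_t}{2\nu}.
$$

Therefore $\xi\le2\nu/(pc^2w_k)$ on $E_k$, and $[\xi]_{E_k}\le Ck\sqrt{p_k}/w_k$. Insert this in (18) and sum over $k$. ∎

**Proof of Corollary 4.1.** The initialization adds $v_0/((1-q)W_t)$ to each coordinate of $\hat v_t$. Thus $A_t$ is still nondecreasing, $\hat v_{t,i}\ge v_0$, and $\mathbb E\|\hat v_t\|_\infty\le C$. The derivation of (19) applies on the whole sample space, with $k=1$, $\xi\le1/v_0$ and $\lambda_1\le\alpha/\sqrt{v_0}$.

By (12), $f(x_2)\le f(x_1)+G\lambda_1\|m_1\|$ on any closed convex domain. Taking $n=1$ and $N=T$ gives the first claim. In case (ii), the same dyadic splitting as above gives the second. ∎
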